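\documentclass[11pt]{article}
\usepackage[tbtags]{amsmath}
\usepackage{amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{mythm}{Theorem}[section]
\newtheorem{mypro}{Proposition}[section]
\newtheorem{mylem}{Lemma}[section]
\newtheorem{mycor}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{mydef}{Definition}[section]
\newtheorem{Remark}{Remark}[section]
\newtheorem{Example}{Example}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\D}{\mathsf{D}}
\newcommand{\one}{\mathbf{1}}

\title{\bf Linear Quadratic Leader-Follower Stochastic Differential Games:
Closed-Loop Solvability Is Undecidable}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\noindent{\bf Abstract:}\quad A linear quadratic leader-follower stochastic differential game is closed-loop solvable if the leader has one affine state feedback, with a deterministic square-integrable gain, that is optimal for every initial state. Li and Shi studied necessary conditions of Riccati type and left sufficiency open. We show that closed-loop solvability is undecidable once the leader's problem is allowed to be convex without being uniformly convex. For constant integer coefficients of a fixed size on $[0,1]$, the problem is $\Sigma^0_2$-hard, so it cannot be decided even with an oracle for the halting problem. For piecewise constant integer coefficients on $[0,5]$, no algorithm separates the solvable games from those in which every such feedback loses at least a fixed amount. Hence the leader's best closed-loop performance cannot be computed even approximately. In all our games the diffusion contains no control, the follower's problem is uniformly convex, and an open-loop Stackelberg equilibrium exists for every initial state.

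\section{Introduction}

We begin with notation. Fix $T>0$. Let $W$ be a one-dimensional Brownian motion with augmented natural filtration $\{\mathcal F_t\}$, and write $\E_t=\E[\,\cdot\,|\mathcal F_t]$. For $i=1,2$, let $\mathcal U_i$ be the space of progressively measurable $\R^{m_i}$-valued processes $u$ with $\E\int_0^T|u|^2dt<\infty$. The usual Sobolev spaces are denoted by $H^k$, and $\N=\{0,1,2,\dots\}$.

Consider the state equation in $\R^n$
\begin{equation}\label{state}
dx=(Ax+B_1u_1+B_2u_2)\,dt+Cx\,dW,\qquad x(0)=x_0,
\end{equation}
and the cost functionals
\begin{equation}\label{cost}
J_i(x_0;u_1,u_2)=\E\int_0^T\Bigg\langle \mathbf Q^i
\begin{pmatrix}x\\u_1\\u_2\end{pmatrix},
\begin{pmatrix}x\\u_1\\u_2\end{pmatrix}\Bigg\rangle dt,\qquad i=1,2,
\end{equation}
with bounded deterministic coefficients. Player 2, the leader, announces $u_2\in\mathcal U_2$. Player 1, the follower, then minimizes $J_1$ over $\mathcal U_1$. The leader minimizes $J_2$ in anticipation of this response. This is a {\it linear quadratic} (LQ for short) {\it leader-follower stochastic differential game}. It is the special case of the model of Li and Shi \cite{LS2021} with no inhomogeneous terms, no terminal costs and no controls in the diffusion.

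Hierarchical games originate with Stackelberg \cite{St1934}. Early dynamic and stochastic LQ versions are due to Simaan and Cruz \cite{SC1973} and Bagchi and Ba\c{s}ar \cite{BB1981}. Yong \cite{Yong2002} represented open-loop equilibria by Riccati equations. For the underlying forward-backward control problem see Hu et al. \cite{HJX2019}, and for zero-sum games see Sun et al. \cite{SWW2021}. Bensoussan et al. \cite{BCS2015} and L\"u et al. \cite{LMW2026} study games in which the follower reacts to an announced feedback law, the latter from the viewpoint of time consistency.

Sun and Yong \cite{SY2014} introduced {\it closed-loop solvability}: a single strategy $u=\Theta x+v$ must be optimal for all initial states. With one player this is equivalent to the regular solvability of a Riccati equation, with no definiteness assumption \cite{SY2014,SLY2016}. Moreover, if the value is finite, closed-loop strategies come arbitrarily close to it \cite{SLY2016}. Li and Shi \cite{LS2021} carried the notion over to leader-follower games. They characterized it for the follower, derived necessary conditions for the leader, and posed the problem of finding sufficient conditions. Their work \cite{LS2023} treats the mean-field case.

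We prove that in this generality the problem has no complete effective answer.
\begin{itemize}
\item[(A)] Let $T=1$ and let the coefficients be constant integer matrices. The solvability of an arbitrary polynomial differential equation, in a fixed Sobolev class, is equivalent to the closed-loop solvability of a game (Theorem \ref{universal}). As a consequence, closed-loop solvability is $\Sigma^0_2$-hard in a fixed dimension (Theorem \ref{hard}). Neither the solvable games nor the unsolvable games can be listed by an algorithm.
\item[(B)] Let $T=5$ and let the coefficients be integer matrices that are constant on each unit interval. There are games, differing from each other in a single entry, each of which is either closed-loop solvable or such that every closed-loop strategy loses at least a fixed $\Delta_0>0$. No algorithm tells which case occurs (Theorem \ref{gap}).
\end{itemize}
In all these games the follower's problem is uniformly convex and closed-loop solvable, and the leader has an optimal open-loop control for every initial state. The leader's cost is just $\E\int_0^T|u_1|^2dt$. After the follower's response is inserted, this cost is convex in $u_2$ but {\it not uniformly convex}, and our proofs depend on that. The dimensions are fixed, but they are large and we do not compute them. Result (A) also holds for the two variants of closed-loop solvability described in Remark \ref{variants}. Result (B) is proved for the basic notion, that of \cite[Definition 2.3]{LS2021}.

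The mechanism is the following. The follower's adjoint processes act as integrators that are not part of the state. Through them one can impose linear differential constraints on the leader without giving him any useful memory. Multiplicative noise can force one of these processes to be a multiple of one prescribed state component. Under feedback, the drift of such a multiple contains a product of two functions chosen by the leader. Linear constraints on controls thus become polynomial constraints on gains.

Our reductions start from the negative solution of Hilbert's tenth problem \cite{Mat1993}. The idea of singling out the integers by the sine function or by its differential equation is classical; see Richardson \cite{Ri1968}, Adler \cite{Ad1969} and Denef and Lipshitz \cite{DL1989}. Complexity results in control are surveyed by Blondel and Tsitsiklis \cite{BT2000}. The hidden integrators make the leader's problem resemble static output feedback design, whose time-invariant stabilization version is decidable but NP-hard \cite{ACNT2026}. Our contribution is the simulation of polynomial equations by an unconstrained LQ game with full state feedback, together with estimates that are uniform over arbitrarily large gains.

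Section 2 contains the definitions. Section 3 solves the follower's problem and gives rules for building games. Sections 4 and 5 prove (A) and (B). Examples and concluding remarks occupy Sections 6 and 7.

\section{Preliminaries}

In our games the follower has a unique best response $\bar u_1$ to each pair $(x_0,u_2)$. Denote the resulting state by $\bar x^{u_2}$, and set
\[
\hat J_2(x_0;u_2)=J_2(x_0;\bar u_1,u_2),\qquad V_2(x_0)=\inf_{u_2\in\mathcal U_2}\hat J_2(x_0;u_2).
\]
A control attaining the infimum is called {\it optimal}. Together with the follower's response it forms an open-loop Stackelberg equilibrium.

\begin{mydef}\label{def1}
A {\it closed-loop strategy} of the leader is a pair $(\Theta,v)\in L^2(0,T;\R^{m_2\times n})\times\mathcal U_2$. An {\it outcome} of it at $x_0$ is any $u_2\in\mathcal U_2$ with $u_2=\Theta\bar x^{u_2}+v$. The game is {\it closed-loop solvable} if some closed-loop strategy has, at every $x_0$, exactly one outcome, and this outcome is optimal.
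\end{mydef}

The strategy $(0,u_2)$ has the outcome $u_2$. Closed-loop solvability is therefore the same as the existence of a closed-loop Stackelberg equilibrium in the sense of \cite[Definition 2.3]{LS2021}.

\begin{mydef}\label{def2}
Suppose $V_2$ is finite. The {\it loss} of a strategy and the {\it closed-loop gap} of the game are
\[
\mathcal L(\Theta,v)=\sup_{|x_0|\le1}\ \inf\big\{\hat J_2(x_0;u_2)-V_2(x_0):u_2\mbox{ is an outcome at }x_0\big\},\qquad
\Delta=\inf_{(\Theta,v)}\mathcal L(\Theta,v),
\]
where $\inf\emptyset=+\infty$.
\end{mydef}

Here the leader may choose among the outcomes. A lower bound for $\Delta$ thus remains valid under any other way of treating nonuniqueness.

\begin{Remark}\label{variants}
We also consider two variants of Definition \ref{def1}.

(V1) In \cite[Remark 4.1 and Theorem 4.2]{LS2021} the leader also feeds back the forward component $p^2$ of the adjoint system of the optimal control. Solvability then means that there is one triple $(\Theta,\tilde\Theta,v)$ such that, for every $x_0$, some optimal control satisfies $u_2=\Theta\bar x^{u_2}+\tilde\Theta p^2+v$.

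(V2) As in \cite{BCS2015,LMW2026}, the follower may react to the law itself, and minimize $J_1(x_0;u_1,\Theta x+v)$ over $u_1\in\mathcal U_1$. Solvability then means that there is one pair $(\Theta,v)$ which, for every $x_0$ and together with some best response, minimizes $J_2$ among all strategies and their best responses.

We do not treat feedback of the follower's backward process, which is introduced in \cite[Definition 4.1]{LS2021} and then replaced there by (V1).
\end{Remark}

A subset of $\N^j$ is {\it recursively enumerable} (r.e.\ for short) if an algorithm lists its elements. A set $\mathcal E\subset\N$ is $\Sigma^0_2$ if $\mathcal E=\{k:(k,l)\notin\mathcal E'\mbox{ for some }l\in\N\}$ with $\mathcal E'$ r.e. There are undecidable r.e.\ sets, and there are $\Sigma^0_2$ sets that remain undecidable with an oracle for the halting problem \cite{So1987}. We use the following theorem of Davis, Putnam, Robinson and Matiyasevich \cite{Mat1993}.

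\begin{mypro}\label{dprm}
For every r.e.\ set $\mathcal E'\subset\N^j$ one can construct an integer polynomial $p$ such that, for $k\in\N^j$, we have $k\in\mathcal E'$ if and only if $p(k,z)=0$ for some $z\in\N^d$.
\end{mypro}

By Lagrange's four-square theorem, the same statement holds with $\Z^d$ in place of $\N^d$.

\section{LQ problem of the follower}

From now on the games have the following structure.

\textbf{(H)} The state is $x=(\xi,w)$, and
\begin{equation}\label{game}
\left\{\begin{aligned}
d\xi&=(A_0\xi+B_0u_2)\,dt+C_0\xi\,dW,\\
dw&=(L^\top w+G^\top u_1)\,dt+M^\top w\,dW,\\
J_1&=\E\int_0^T\big[|u_1|^2+2\langle S\xi+Ru_2,u_1\rangle+2\langle Q\xi+Nu_2,w\rangle\big]dt,\qquad
J_2=\E\int_0^T|u_1|^2dt.
\end{aligned}\right.
\end{equation}
The matrix $C_0$ is constant and diagonal, with distinct nonzero entries $c_0,c_1,\dots$. The matrix $M$ is constant and nilpotent. The other coefficients are bounded and deterministic.

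\begin{mypro}\label{follower}
Let (H) hold. Given $(x_0,u_2)$, let $(y,z)$ solve the backward stochastic differential equation (BSDE for short)
\begin{equation}\label{bsde}
dy=-(Ly+Mz+Q\xi+Nu_2)\,dt+z\,dW,\qquad y(T)=0,
\end{equation}
and put $e=Gy+S\xi+Ru_2$. The follower's problem is uniformly convex and closed-loop solvable, and
\[
\bar u_1=-e,\qquad \hat J_2(x_0;u_2)=\E\int_0^T|e|^2dt .
\]
The process $e$ depends linearly on $(\xi(0),u_2)$ and does not depend on $w(0)$.
\end{mypro}

\begin{proof}
The processes $\xi,y,e$ are linear in $(\xi(0),u_2)$ and do not depend on $u_1$ or $w(0)$. It\^o's formula for $\langle y,w\rangle$ gives
\begin{equation}\label{dual}
\E\int_0^T\langle Q\xi+Nu_2,w\rangle dt=\langle y(0),w(0)\rangle+\E\int_0^T\langle Gy,u_1\rangle dt .
\end{equation}
Hence $J_1=2\langle y(0),w(0)\rangle+\E\int_0^T(|u_1+e|^2-|e|^2)dt$. This gives uniform convexity and $\bar u_1=-e$.

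Let $P$ solve $\dot P+PA_0+LP+MPC_0+Q=0$ with $P(T)=0$. Then $\eta=y-P\xi$ solves (\ref{bsde}) with the free term $Q\xi+Nu_2$ replaced by $(N+PB_0)u_2$, so $\eta$ does not depend on $x_0$. Thus $\bar u_1=-(GP+S)\xi-(G\eta+Ru_2)$ is the outcome of a closed-loop strategy of the follower.
\end{proof}

We now explain how to build games of the form (\ref{game}). For a process or a deterministic function $f$, put
\[
(\I f)(t)=\E_t\int_t^Tf(s)\,ds .
\]
The drift of an It\^o process $f$ is denoted by $\D f$, and its $dW$-integrand by $\partial f$. We call the components of $\xi$ {\it probes} and the components of $e$ {\it tests}. A {\it signal} is a linear combination of components of $\xi$, $u_2$ and $y$. Its coefficients are integers in Section 4 and integer-valued step functions in Section 5.

We start from a single probe $\xi_0$ with $\D\xi_0=0$ and $c_0=1$, and apply the following operations finitely many times.
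\begin{itemize}
\item Add a component to $u_2$.
\item Add a probe $\xi_j$ with a new positive integer $c_j$. Its drift is a combination of earlier probes and controls. Controls that enter such a drift are called {\it steering controls}.
\item Add to $y$ a component $\I f$, where $f$ is a signal, or a component $\I(\partial r-c_jr)$, where $r$ is an earlier component of $y$. This adds a component to $w$ and a row to each of $L,M,Q,N$.
\item Declare a signal to be a test. This adds a component to $u_1$ and a row to each of $G,S,R$.
\end{itemize}
The matrix $M$ stays constant and strictly lower triangular, so (H) holds. By Proposition \ref{follower}, the leader wants all tests to vanish.

A {\it register of type $j$} is a signal $r=\I u$, where $u$ is a new control used for nothing else, together with the test
\begin{equation}\label{regtest}
\I(\partial r-c_jr).
\end{equation}
Every control below is either a steering control or the control of a register.

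\begin{mylem}\label{calculus}
(i) For any controls and any deterministic $F\in L^2(0,T)$,
\begin{equation}\label{parts}
\I(F\xi_j)=(\I F)\,\xi_j+\I\big((\I F)\,\D\xi_j\big).
\end{equation}
(ii) Let $dX=\hat AX\,dt+\hat CX\,dW$ on $[t_0,T]$, where $\hat A\in L^2$ is deterministic and $\hat C$ is constant. For a deterministic row $\phi\in L^2$ we have, on $[t_0,T]$,
\begin{equation}\label{rows}
\I(\phi X)=\rho X,\qquad \partial\I(\phi X)=\rho\hat CX,\qquad\mbox{where }\rho=\I(\phi+\rho\hat A).
\end{equation}
(iii) Prescribe each steering control as $a(t)\xi_0$, with a bounded deterministic $a$. Assign to each register a function $F\in H^1(0,T)$ with $F(T)=0$, called its content. Then there is a feedback $u_2=\Theta_0\xi$ with $\Theta_0\in L^2$ under which each register of type $j$ equals $F\xi_j$, and all tests (\ref{regtest}) vanish.
\end{mylem}

\begin{proof}
For (i) and (ii), apply It\^o's formula to $(\I F)\xi_j$ and to $\rho X$. For (iii), give the register the control $u=-\dot F\xi_j-F\,\D\xi_j$. By (\ref{parts}), $\I u=F\xi_j$, and $\partial(F\xi_j)=c_jF\xi_j$.
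\end{proof}

\section{LQ problem of the leader: exact solvability}

We first show that, for our games, the different notions of solvability coincide.

\begin{mypro}\label{equiv}
Let (H) hold, and suppose that for every $x_0$ some $u_2$ gives $e=0$. The following are equivalent.
\begin{itemize}
\item[(i)] The game is closed-loop solvable.
\item[(ii)] Some closed-loop strategy has at least one optimal outcome at every $x_0$.
\item[(iii)] Some feedback $u_2=\Theta_0\xi$ with $\Theta_0\in L^2$ gives $e=0$ for every $\xi(0)$.
\item[(iv)] The game is solvable in the sense (V1).
\item[(v)] The game is solvable in the sense (V2).
\end{itemize}
\end{mypro}

\begin{proof}
The follower cannot influence a feedback of $\xi$. So (iii) implies all the other statements. Clearly (i) implies (ii).

Assume (ii), and let $\Theta_0$ be the block of $\Theta$ acting on $\xi$. Take $w(0)=0$. An optimal outcome has $\bar u_1=-e=0$, so $w\equiv0$ and $u_2=\Theta_0\xi+v$. Subtracting the optimal outcome at $x_0=0$ gives (iii).

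Assume (iv). The adjoint system in \cite[Theorem 4.1]{LS2021} consists of a linear BSDE followed by a linear forward equation for $p^2$ with $p^2(0)=0$. Its inhomogeneous data are given by the gradients of the leader's running and terminal costs. These vanish when $\bar u_1=0$. Hence $p^2\equiv0$, and (ii) holds.

Assume (v). At each single $x_0$ the leader can obtain $J_2=0$ with $\Theta=0$. So $u_1=0$ must be a best response to the optimal law $(\Theta,v)$. Take $w(0)=0$, and let $\xi,u_2,e$ correspond to $u_1=0$. Then $w\equiv0$ and $u_2=\Theta_0\xi+v$. If the follower plays $\varepsilon u$ instead, $w$ is proportional to $\varepsilon$, while $\xi$ and $u_2$ change by $O(\varepsilon)$ in $L^2$. By (\ref{dual}),
\[
J_1=2\varepsilon\,\E\int_0^T\langle e,u\rangle dt+O(\varepsilon^2).
\]
Therefore $e=0$, and the same subtraction gives (iii).
\end{proof}

In the rest of this section $T=1$. Deterministic functions are regarded as functions of $\tau=1-t$, and a prime denotes $d/d\tau$. Put
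\[
\mathcal X^k=\{a\in H^k(0,1):a(0)=\dots=a^{(k-1)}(0)=0\}.
\]

\begin{mythm}\label{universal}
From an integer polynomial $f$ in $2d+1$ variables one can compute a game satisfying (H), with constant integer coefficients, such that:
\begin{itemize}
\item[(i)] for every $x_0$, some $u_2$ gives $\hat J_2(x_0;u_2)=0$;
\item[(ii)] the game is closed-loop solvable if and only if there is $a\in(\mathcal X^3)^d$ with
\begin{equation}\label{ade}
f(\tau,a(\tau),a'(\tau))=0,\qquad 0\le\tau\le1 .
\end{equation}
\end{itemize}
If the monomials of $f$ are taken from a fixed finite list, only the matrix $G$ depends on the coefficients of $f$, and it does so affinely.
\end{mythm}

\begin{proof}
{\it Step 1: registers.} Consider a feedback $u_2=\Theta_0\xi$ in a game built by our rules. By (\ref{rows}) and induction, every signal is $\phi\xi$ for a deterministic row $\phi$. The linear map $\xi(0)\mapsto\E\xi(t)$ is invertible. So the signal vanishes for all initial states if and only if $\phi=0$ a.e. By (\ref{rows}), the same criterion applies to $\I(\phi\xi)$.

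In particular, the test of a register $r=\rho\xi$ of type $j$ vanishes if and only if $\rho(C_0-c_jI)=0$. This means that $r=F\xi_j$ with $F\in\mathcal X^1$. Conversely, Lemma \ref{calculus}(iii) realizes arbitrary contents in $\mathcal X^1$. Formula (\ref{parts}) now reads
\begin{equation}\label{parts2}
F\xi_j=\I(F'\xi_j-F\,\D\xi_j),\qquad F\in\mathcal X^1 .
\end{equation}

{\it Step 2: products.} Suppose two signals $\alpha,\beta$ have the form $a\xi_0$, $b\xi_0$ whenever the register tests vanish. Add a steering control $g$ and two new probes, locally named $\xi_1,\xi_2$, with
\[
\D\xi_1=g,\qquad \D\xi_2=\xi_1+\xi_0 .
\]
Add a register $\gamma$ of type $0$, registers $p_i,q_i$ of type $i$ for $i=1,2$, and the tests
\begin{equation}\label{prodtests}
g-\alpha,\qquad p_1-\I(q_1-\gamma),\qquad p_2-\I(q_2-p_1-\beta).
\end{equation}
Let $\gamma,p_i,q_i$ have contents $c,P_i,\tilde P_i$, and let $g=a\xi_0$. By (\ref{parts2}), the last two tests equal
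\[
\I\big[(P_1'-\tilde P_1)\xi_1+(c-aP_1)\xi_0\big],\qquad
\I\big[(P_2'-\tilde P_2)\xi_2+(P_1-P_2)\xi_1+(b-P_2)\xi_0\big].
\]
They vanish if and only if
\[
P_1=P_2=b,\qquad \tilde P_1=\tilde P_2=b',\qquad c=ab .
\]
If $a\in H^2$ and $b\in\mathcal X^2$, these are admissible contents, and $c\in\mathcal X^2$.

{\it Step 3: the game.} For each unknown $a_i$ take a register $r_i$ of type $0$. Its content is $a_i''$ for a unique $a_i\in\mathcal X^3$, and then $\I r_i=a_i'\xi_0$ and $\I^2r_i=a_i\xi_0$. Introduce two more unknowns $s_1,s_2\in\mathcal X^3$ in the same way. Note also that $\I\xi_0=\tau\xi_0$ and $720\,\I^6\xi_0=\tau^6\xi_0$.

Starting from $b=\tau^6$ and repeating Step 2, we obtain a signal for each monomial of $\tau^6f(\tau,a,a')$. One more use of Step 2 gives a signal for $s_1s_2$. Add the three {\it final tests} representing
\begin{equation}\label{final}
\big(\tau^6f(\tau,a,a')+s_1s_2\big)\xi_0,\qquad s_1\xi_0,\qquad s_2\xi_0 .
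\end{equation}
They are integer combinations of components of $y$, so the coefficients of $f$ enter only $G$.

By Steps 1 and 2, any choice of $(a,s_1,s_2)$ in $\mathcal X^3$ is realized by a feedback of $\xi$ under which all tests other than the final ones vanish. Conversely, any feedback of $\xi$ under which these other tests vanish determines such a choice, and its final tests are given by (\ref{final}). Hence statement (iii) of Proposition \ref{equiv} holds if and only if (\ref{ade}) is solvable.

{\it Step 4: open-loop solvability.} Take $a=0$ and $(s_1,s_2)=\pm(\tau^3,-\tau^3f(\tau,0,0))$. Let $u_2^\pm$ be the outcomes at $x_0$ of the two corresponding feedbacks. For both, all tests vanish except possibly the last two. Since $\xi_0$ is uncontrolled, those two take opposite values for $u_2^+$ and $u_2^-$. As $e$ is affine in $u_2$, the control $\frac12(u_2^++u_2^-)$ gives $e=0$. This proves (i), and Proposition \ref{equiv} now gives (ii).
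\end{proof}

\begin{mythm}\label{hard}
Let $\mathcal E\subset\N$ be a $\Sigma^0_2$ set. There are games $\mathcal G_k$, $k\in\N$, on $[0,1]$, satisfying (H) and having constant integer coefficients of the same sizes, such that:
\begin{itemize}
\item[(i)] only $G$ depends on $k$, and its entries are polynomials in $k$;
\item[(ii)] each $\mathcal G_k$ has an open-loop Stackelberg equilibrium at every initial state, and $V_2\equiv0$;
\item[(iii)] $\mathcal G_k$ is closed-loop solvable if and only if $k\in\mathcal E$.
\end{itemize}
Statement (iii) also holds for the variants (V1) and (V2).
\end{mythm}

\begin{proof}
{\it Step 1: arithmetic.} By Proposition \ref{dprm} there is a polynomial $p$ such that $k\in\mathcal E$ if and only if some $l\in\N$ satisfies $p(k,l,z)\ne0$ for all $z\in\N^d$. Iterating Cantor's pairing gives a bijection $\chi_d:\N^d\to\N$ which is a polynomial with rational coefficients and satisfies $z_i\le\chi_d(z)$.

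Consider the equation $\chi_d(z)=s-2$, together with equations stating that $l$, each $z_i$, and $p(k,l,z)^2-1$ are sums of four squares. Clear denominators and combine them, by summing squares, into one equation $q(k,l,s,m)=0$. Here $m=(m_1,\dots,m_\nu)$ collects $z$ and the auxiliary unknowns. Then
\begin{equation}\label{arith}
k\in\mathcal E\iff\exists\,l\in\R\ \ \forall\,s\in\{2,3,\dots\}\ \ \exists\,m\in\Z^\nu:\quad q(k,l,s,m)=0 .
\end{equation}
For fixed $k$ and $l$, the integer solutions $m$ grow at most polynomially in $s$.

{\it Step 2: a differential system.} Put $m_0(s)=s-1$. On $[1,\infty)$ consider the following system for the unknown functions $\omega,l,\lambda$, $m_1,\dots,m_\nu$, $\sigma_i,\gamma_i$ $(0\le i\le\nu)$ and $\psi_1,\psi_2,\psi_3$. In this proof a dot denotes $d/ds$.
\begin{equation}\label{system}
\left\{\begin{aligned}
&\dot\omega=\dot l=0,\qquad(\omega-3)(4-\omega)=\lambda^2,\qquad
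\dot\sigma_i=\omega\dot m_i\gamma_i,\qquad\dot\gamma_i=-\omega\dot m_i\sigma_i,\\
&\textstyle\sum_{i=0}^\nu\big[m_i^2+\sigma_i^2+(\gamma_i-1)^2\big]=(s-1)\psi_1,\qquad\sigma_0=(s-2)\psi_2,\\
&\textstyle(s-1)\,q(k,l,s,m)^2+\sum_{i=1}^\nu\sigma_i^2=\sigma_0\psi_3 .
\end{aligned}\right.
\end{equation}

Suppose it has a $C^1$ solution. At $s=1$ we get $m_i=\sigma_i=0$ and $\gamma_i=1$, so $\sigma_i=\sin(\omega m_i)$ everywhere. At $s=2$ we get $\sin\omega=0$. Since $3\le\omega\le4$, this gives $\omega=\pi$. The last equation then shows that $m(s)\in\Z^\nu$ and $q=0$ at every integer $s\ge2$. Hence $k\in\mathcal E$.

Conversely, let $k\in\mathcal E$. Choose $l$ and solutions $m^{[j]}$ for $s=j\ge2$ as in (\ref{arith}). Put $m(s)=\sum_jm^{[j]}\varphi(s-j)$, where $\varphi$ is smooth, supported in $(-\frac12,\frac12)$, and $\varphi(0)=1$. Take $\omega=\pi$, a suitable constant $\lambda$, $\sigma_i=\sin\pi m_i$ and $\gamma_i=\cos\pi m_i$. Define $\psi_1,\psi_2,\psi_3$ by division. The divisors have only simple zeros, at integers, and the numerators vanish there. If $h(j)=0$, then
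\[
\frac{h(s)}{s-j}=\int_0^1\dot h\big(j+u(s-j)\big)\,du .
\]
So we obtain a smooth solution of (\ref{system}), each derivative of which grows at most polynomially.

{\it Step 3: passage to $[0,1]$.} By summing squares, write (\ref{system}) as one equation $\Phi(k,s,b,\dot b)=0$, where $b$ collects the unknowns. Let $D$ be the degree of $\Phi$. For unknowns $(a,\zeta,\zeta_1)$ define the integer polynomial
\[
f_k=\Big[(\tau\zeta)^D\,\Phi\Big(k,\frac1\tau,\frac a\zeta,\frac{a-\tau^2a'}{\zeta}\Big)\Big]^2
+(\tau^2\zeta'-\zeta)^2+\big(\zeta-\tau^3-(1-\tau)\zeta_1\big)^2 .
\]
Suppose $f_k=0$ has a solution in $\mathcal X^3$. The last two terms give $\zeta(1)=1$ and $\zeta=e^{1-1/\tau}$. Then $b(s)=(a/\zeta)(1/s)$ satisfies $\dot b=(a-\tau^2a')/\zeta$, so it solves (\ref{system}), and $k\in\mathcal E$.

If $k\in\mathcal E$, take $b$ from Step 2 and put $\zeta=e^{1-1/\tau}$, $a=\zeta\,b(1/\tau)$ and $\zeta_1=(\zeta-\tau^3)/(1-\tau)$. These functions are smooth on $[0,1]$, belong to $\mathcal X^3$, and solve $f_k=0$.

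It remains to apply Theorem \ref{universal} to $f_k$, and then Proposition \ref{equiv}.
\end{proof}

\begin{mycor}\label{cor1}
There are dimensions $n,m_1,m_2$ for which closed-loop solvability of games satisfying (H) on $[0,1]$, with constant integer coefficients, is undecidable even with an oracle for the halting problem. Neither the solvable nor the unsolvable games form an r.e.\ set.
\end{mycor}

\begin{proof}
Apply Theorem \ref{hard} to a $\Sigma^0_2$ set that is undecidable with this oracle. The oracle decides every r.e.\ set, which gives the second claim.
\end{proof}

\begin{Remark}
Consider a Riccati equation with rational data and a rational right-hand side. The condition that it has a solution on $[0,1]$, along which all inverted matrices stay invertible, is r.e.\ \cite{GZB2009}. By Corollary \ref{cor1}, no finite logical combination of such conditions, computed from the game, characterizes closed-loop solvability. Nor can a computable list of sufficient conditions of this type cover all solvable games. The corollary does not exclude noneffective equivalences, such as Proposition \ref{equiv}(iii).

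The Riccati equation of \cite[Theorem 4.2]{LS2021} contains the inverse of a matrix that equals $R^\top R$ under (H). The standing assumptions of \cite{LS2021} allow this matrix to be singular, and it is singular in our games.
\end{Remark}

\section{LQ problem of the leader: near-optimal strategies}

Section 4 relies on tests that vanish exactly. We now show that undecidability persists when a fixed loss is tolerated. In this section $T=5$, and $\one_i$ is the indicator of $[i-1,i)$.

\begin{mythm}\label{gap}
Let $\mathcal E\subset\N$ be r.e. There are a number $\Delta_0>0$ and games $\mathcal G_k$, $k\in\N$, on $[0,5]$, satisfying (H) and having integer coefficients that are constant on each $[i-1,i)$, such that:
\begin{itemize}
\item[(i)] the games differ only in one entry of $S$, which equals $-\lfloor\pi k\rfloor\one_1$;
\item[(ii)] each $\mathcal G_k$ has an open-loop Stackelberg equilibrium at every initial state, and $V_2\equiv0$;
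\item[(iii)] if $k\in\mathcal E$, then $\mathcal G_k$ is closed-loop solvable;
\item[(iv)] if $k\notin\mathcal E$, then the closed-loop gap of $\mathcal G_k$ is at least $\Delta_0$.
\end{itemize}
\end{mythm}

\subsection{The building blocks}

All probes will have zero drift on $[3,5]$. A {\it cell of type $j$} is a signal $\I(\one_5\I r)$, where $r$ is a new register of type $j$. If $r=F\xi_j$, the cell equals $(\I^2F)\xi_j$ on $[4,5]$, and it equals
\[
K\,\E_t\xi_j(4)\quad\mbox{for }t\le4,\qquad\mbox{where }K=(\I^2F)(4).
\]
We call $K$ the {\it value} of the cell and denote the cell by $[K]$. Every real value can be realized. A cell of type $0$ equals $K\xi_0$ on $[0,4]$. The probes in each block below are new, and their indices are local names.

A {\it product block} on cells $[K_1],[K_2],[K_3]$ of type $0$ has a steering control $g$, a probe $\xi_1$, and a cell $[P]$ and a register $r_1$ of type $1$. We set
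\begin{equation}\label{pblock}
\begin{gathered}
\D\xi_1=(\one_1+\one_2)g+\one_3\xi_0,\qquad p=[P]-\I\big(\one_3[K_2]+\one_2[K_3]\big),\\
\mbox{with tests}\quad\one_{[0,3)}(g-[K_1]),\qquad\one_{[1,5)}(p-r_1).
\end{gathered}
\end{equation}
If the cells have the exact form above and $g=K_1\xi_0+\beta$, then on $[1,4]$
\begin{equation}\label{pformula}
p=P\xi_1+\big[(P-K_2)\I\one_3+(PK_1-K_3)\I\one_2\big]\xi_0+P\,\I(\one_2\beta).
\end{equation}

An {\it oscillator block} on cells $[\theta],[K]$ of type $0$ has a steering control $g$, probes $\xi_1,\xi_2,\xi_3$, registers $r_j$ of type $j$ for $j=1,2,3$, and a further register $r$ of type $3$. We set
\begin{equation}\label{oblock}
\begin{gathered}
\D\xi_1=(\one_1+\one_3)g,\qquad\D\xi_2=\one_1g+\one_3\xi_1,\qquad\D\xi_3=\one_1g+\one_3(\xi_2+\xi_0),\\
p=\I(r-\one_3[K]),\\
\mbox{with tests}\quad\one_{[0,3)}(g-[\theta]),\qquad\one_{[1,5)}(p-r_1-r_2-r_3),\qquad\one_2r_2 .
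\end{gathered}
\end{equation}
For a deterministic $F$ put
\begin{equation}\label{Ps}
P_3=\I F,\quad P_2=\I(\one_3P_3),\quad P_1=\I(\one_3P_2),\quad P_0=\I\big(\one_3(P_3+\theta P_1-K)\big).
\end{equation}
If $g=\theta\xi_0+\beta$, repeated use of (\ref{parts}) gives, on $[1,5]$,
\begin{equation}\label{oformula}
\I(F\xi_3-\one_3K\xi_0)=\sum_{j=0}^3P_j\xi_j+\I(\one_3P_1\beta).
\end{equation}

An {\it integer block} consists of cells $[\mu],[\theta],[K]$ of type $0$, product blocks on $([\mu],[\mu],[\theta])$ and $([\theta],[\theta],[K])$, and an oscillator block on $([\theta],[K])$.

\begin{mylem}\label{realize}
Assign values to the cells of type $0$. Suppose that $K_1K_2=K_3$ in every product block, and that $\theta=\omega^2$ and $K=\omega^4$ for some $\omega\in\pi\Z$ in every oscillator block. Then some feedback of $\xi$ realizes these values and makes the tests of all registers and blocks vanish.
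\end{mylem}

\begin{proof}
We use Lemma \ref{calculus}(iii). In a product block take $g=K_1\xi_0$ and $P=K_2$. By (\ref{pformula}), on $[1,5]$ the signal $p$ is $\xi_1$ times an $H^1$ function vanishing at $5$. Use this function, extended by a constant, as the content of $r_1$.

In an oscillator block take $g=\theta\xi_0$. Choose a smooth content $F$ of $r$ such that $P_3=\omega^4\cos\omega(3-t)$ on $[2,3]$. On that interval
\[
P_2=\omega^3\sin\omega(3-t),\qquad P_1=\omega^2\big(1-\cos\omega(3-t)\big).
\]
So $P_0\equiv0$, and $P_2=0$ on $[1,2]$. Give $r_j$ the content $P_j$ and use (\ref{oformula}).
\end{proof}

\subsection{Estimates that are uniform in the gain}

Consider a game made of cells, blocks and some further tests. Suppose that a strategy $(\Theta,0)$ has outcomes at the $n$ coordinate vectors whose costs $\hat J_2$ sum to at most $\delta^2$.

Place the $n$ solutions side by side as columns. Then $x(t)$ is a random $n\times n$ matrix, and each signal is a random row. With $\|f(t)\|^2=\E|f(t)|^2$ and $\|f\|_J^2=\int_J\|f(t)\|^2dt$, we have
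\begin{equation}\label{setting}
x(0)=I,\qquad u_2=\Theta x,\qquad u_1=-e,\qquad\|e\|_{[0,5]}\le\delta .
\end{equation}
The constants implied by $\lesssim$, $\asymp$ and $O(\cdot)$ depend only on the coefficients of the game other than $S$. In particular they do not depend on $\Theta$, on $\delta$, or on the values of the cells. We assume that $\delta$ is below a threshold with the same dependence.

The equation for $w$ gives $\sup_t\|w(t)\|\lesssim1$. Also $\E w(t)=\Psi(t)w(0)+O(\delta)$, where $\Psi$ is the fundamental matrix of $L^\top$. Hence, for all rows $b$ and all $t$,
\begin{equation}\label{wbound}
\|b\,w(t)\|\asymp|b| .
\end{equation}

\begin{mylem}\label{coordinates}
Let $t_0\in\{1,4\}$ and $J=[t_0,5]$. Discard the probes that vanish identically on $[t_0-1,5]$. For the others let $\hat\xi_j=\xi_j/\sigma_j$, where $\sigma_j>0$ and $\sigma_0=1$. Suppose that:
\begin{itemize}
\item $\|\hat\xi_j(t)\|\lesssim1$ on $[t_0-1,5]$, and $\|\hat\xi_j(t)\|\gtrsim1$ on $J$;
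\item on $[t_0-1,5]$ we have $\D\hat\xi_j=b_j+\tilde b_j$, with $\|b_j(t)\|\lesssim1$ and $\|\tilde b_j\|_{[t_0-1,5]}\lesssim\delta$.
\end{itemize}
Put $X=(\hat\xi,w)$. Then the following hold on $J$.
\begin{itemize}
\item[(a)] $\|aX(t)\|\asymp|a|$ for all deterministic rows $a$.
\item[(b)] Every signal is $\phi X$ for a deterministic row $\phi\in L^2(J)$. Moreover $\D X=\hat AX$, where $\hat A$ is deterministic and $\|\hat A\|_J\lesssim1$.
\item[(c)] $\|\I(\phi X)\|_J\asymp\|\I\phi\|_J$ for all deterministic rows $\phi\in L^2(J)$.
\item[(d)] Every register of type $j$ can be written $r=F\xi_j+\phi X$, with $F,\phi$ deterministic and continuous, where $\phi$ has no component along $\hat\xi_j$ and $\|\I\phi\|_J+\|\I(\phi X)\|_J\lesssim\delta$.
\end{itemize}
\end{mylem}

\begin{proof}
We have $\partial X=CX$, where $C$ is $\mathrm{diag}(C_0,M^\top)$ with the discarded coordinates removed.

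(a) Only the lower bound needs proof. Let $t\in J$, $0<h\le1$ and $s\in[t-h,t]$. The hypotheses and (\ref{setting}) give
\[
\Big\|\int_s^t\D X\Big\|\lesssim h+\delta\sqrt h,\qquad\|X(t)-X(s)\|\lesssim\sqrt h .
\]
The integral $\int_{t-h}^taCX\,dW$ is the image of $aX(t)-\int_{t-h}^ta\,\D X$ under the orthogonal projection $1-\E_{t-h}$. By It\^o's isometry, its norm is at least $\sqrt h\,\|aCX(t)\|-O(|a|h)$. Therefore
\begin{equation}\label{almost}
\|aCX(t)\|\lesssim h^{-1/2}\|aX(t)\|+|a|(\sqrt h+\delta).
\end{equation}

Suppose $|a|=1$ and $\|aX(t)\|\le\varepsilon$, where $\delta\le\varepsilon\le1$. Apply (\ref{almost}) successively to $aC^l$ with $h=\varepsilon^{2^{-l}}$. We get $\|aC^lX(t)\|\lesssim\varepsilon^{2^{-l}}$ for $0\le l\le n$. By (H), the projections onto each coordinate $\hat\xi_j$ and onto the block $w$ are fixed polynomials in $C$ of degree less than $n$. Writing $a=((a_j)_j,a_w)$, we obtain
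\[
|a_j|\,\|\hat\xi_j(t)\|+\|a_ww(t)\|\lesssim\varepsilon^{2^{-n}}\quad\mbox{for all }j .
\]
With (\ref{wbound}) this gives $1\lesssim\varepsilon^{2^{-n}}$, which is false for a small fixed $\varepsilon$. So $\|aX(t)\|>\varepsilon$ whenever $|a|=1$ and $\delta\le\varepsilon$.

(b) Project each component of $u_1(t)$ orthogonally onto the span $\mathcal H_t$ of the components of $X(t)$. This gives $u_1=\Theta_1X+u^\perp$, and $\Theta_1\in L^2(J)$ by (a). Since $u_2=\Theta x$, there are deterministic $\hat A,\hat Q\in L^2(J)$ with
\[
\D X=\hat AX+\hat Bu^\perp,\qquad Q\xi+Nu_2=\hat QX,\qquad\mbox{where }\hat B=\begin{pmatrix}0\\G^\top\end{pmatrix}.
\]
Let $\Pi$ solve the linear equation $\dot\Pi+\Pi\hat A+L\Pi+M\Pi C+\hat Q=0$ with $\Pi(5)=0$. Then $\tilde y=y-\Pi X$ and $\tilde z=z-\Pi CX$ satisfy
\[
d\tilde y=-(L\tilde y+M\tilde z+\Pi\hat Bu^\perp)\,dt+\tilde z\,dW,\qquad\tilde y(5)=0 .
\]
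The components of $u_1+G\tilde y$ lie in $\mathcal H_t$, so $\|u^\perp(t)\|\le\|G\tilde y(t)\|$. The standard BSDE estimate gives $\|\tilde y(t)\|^2\le c\int_t^5\|\tilde y(s)\|^2ds$ for some finite $c$, which may depend on $\Theta$. By Gronwall's inequality $\tilde y=0$, and so $u^\perp=0$. Finally, (a) gives $\|\hat A\|_J\lesssim\|\D X\|_J\lesssim1$.

(c) By (\ref{rows}), $\I(\phi X)=\rho X$ with $\rho=\I\phi+\I(\rho\hat A)$. By (b) and the Cauchy--Schwarz inequality, $|\I(\rho\hat A)(t)|^2\lesssim\int_t^5|\rho|^2$. The triangle inequality and Gronwall's inequality now give $\|\rho\|_J\asymp\|\I\phi\|_J$. Use (a).

(d) Write $r=\rho X$. Its test is $\I(\rho(C-c_jI)X)$, so $\|(\I\rho)(C-c_jI)\|_J\lesssim\delta$ by (c). The matrix $C-c_jI$ is invertible on the coordinates other than $\hat\xi_j$. Let $\phi$ be $\rho$ with its entry along $\hat\xi_j$ replaced by zero, and use (c) again. If $\xi_j$ was discarded, take $\phi=\rho$ and $F=0$.
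\end{proof}

We apply this lemma twice. The first application needs no information about the steering controls.

\begin{mylem}\label{cells}
To each cell $[K]$ of type $j$ one can assign a real value $K$ such that
\begin{equation}\label{cellest}
\sup_{t\le4}\big\|[K](t)-K\,\E_t\xi_j(4)\big\|\lesssim\delta .
\end{equation}
Moreover, the hypotheses of Lemma \ref{coordinates} hold for $t_0=1$, with no probe discarded and all $\sigma_j\ge1$.
\end{mylem}

\begin{proof}
On $[3,5]$ the probe $\xi_j$ is $\xi_j(3)$ times an independent exponential martingale. So Lemma \ref{coordinates} applies with $t_0=4$ and $\sigma_j=\|\xi_j(3)\|$ for $j\ne0$. By (d), the register $r$ of the cell satisfies $\|\I r-(\I F)\xi_j\|_{[4,5]}\lesssim\delta$. Integrating over $[4,5]$ and taking $\E_t$ gives (\ref{cellest}) with $K=(\I^2F)(4)$.

Now fix a product or oscillator block, and let $\kappa$ be $K_1$ or $\theta$ respectively. Its first test and (\ref{cellest}) give
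\begin{equation}\label{beta}
g=\kappa\xi_0+\beta,\qquad\|\beta\|_{[0,3]}\lesssim\delta .
\end{equation}
Take $\sigma_j=1+|\kappa|$ for the probes of this block. The upper bound and the condition on the drift follow from (\ref{pblock}), (\ref{oblock}) and (\ref{beta}).

For the lower bound consider the row $\E\xi_j(t)$ for $t\ge1$. Its entry along $\xi_j(0)$ is $1+O(\delta)$. Its entry along $\xi_0(0)$ is $\kappa\lambda_j(t)+O(1)$ with $\lambda_j(t)\ge1$, because $\D\xi_j=g$ on $[0,1)$ and all coefficients in the drifts are nonnegative. Hence $\|\xi_j(t)\|\ge|\E\xi_j(t)|\gtrsim1+|\kappa|$. Finally, $\|\xi_0(t)\|\asymp1$.
\end{proof}

Fix these values, and let $X$ now refer to $t_0=1$. For a process $f=\phi X$ on $[1,5]$, let $f^{(i)}=\phi_i/\sigma_i$ be its coefficient along $\xi_i$. Lemma \ref{coordinates} gives
\begin{equation}\label{coef}
|f^{(i)}(t)|\lesssim\|f(t)\|,\qquad\qquad
\|\I r^{(i)}\|_{[1,5]}\lesssim\delta\quad\mbox{for each register $r$ of type $j\ne i$.}
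\end{equation}
We will also use the elementary fact that, for $l=1,2$ and real numbers $a,b$,
\begin{equation}\label{indep}
|b|\lesssim\|a+b\tau^l\|_{L^2(0,1)} .
\end{equation}

\begin{mylem}\label{product}
In a product block, $|K_1K_2-K_3|\lesssim\delta(1+|K_1|+|K_2|)$.
\end{mylem}

\begin{proof}
The second test and (\ref{coef}) give $\|\I p^{(0)}\|_{[1,5]}\lesssim\delta$. By (\ref{cellest}), formula (\ref{pformula}) holds on $[1,4]$ with an error that is $O(\delta)$ uniformly in $t$.

On $[2,3]$ we thus have $p^{(0)}=(3-t)(P-K_2)+O(\delta)$. Integrating and using (\ref{indep}) gives $|P-K_2|\lesssim\delta$. On $[1,2]$, by (\ref{beta}),
\[
p^{(0)}=(2-t)(PK_1-K_3)+O\big(\delta(1+|P|)\big).
\]
In the same way, $|PK_1-K_3|\lesssim\delta(1+|P|)$. The two bounds prove the lemma.
\end{proof}

The error in Lemma \ref{product} grows with the values. The oscillator reduces it to an absolute error.

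\begin{mylem}\label{integer}
In an integer block there is $m\in\Z$ with $|\mu-\pi m|+|\theta-\pi^2m^2|\lesssim\delta^{1/4}$.
\end{mylem}

\begin{proof}
By Lemma \ref{product},
\begin{equation}\label{twoprod}
|\theta-\mu^2|\lesssim\delta(1+|\mu|),\qquad|K-\theta^2|\lesssim\delta(1+|\theta|).
\end{equation}
In particular $\theta\ge-1$. Put $\omega=\sqrt{\max\{\theta,1\}}$, so that $|\theta|\le\omega^2$ and $|K|\lesssim\omega^4$.

{\it Step 1: decomposition.} In the oscillator block write $r=F\xi_3+\phi X$ as in Lemma \ref{coordinates}(d), and define $P_0,\dots,P_3$ on $[1,5]$ by (\ref{Ps}). By (\ref{oformula}) and (\ref{cellest}),
\begin{equation}\label{decomp}
\Big\|p-\sum_{j=0}^3P_j\xi_j-\Lambda\Big\|_{[1,5]}\lesssim\delta,\qquad\mbox{where }\Lambda=\I(\one_3P_1\beta).
\end{equation}
Let $\alpha=\|P_1\|_{[2,3]}$, which is finite. By (\ref{beta}), we have $\one_3P_1\beta=\psi X$ with $\|\psi\|_{L^1}\lesssim\delta\alpha$. By (\ref{rows}), $\Lambda=\rho X$ with $-\dot\rho=\psi+\rho\hat A$ and $\rho(5)=0$. Gronwall's inequality gives
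\begin{equation}\label{rho}
\sup_{[1,5]}|\rho|+\|\dot\rho\|_{L^1(1,5)}\lesssim\delta\alpha .
\end{equation}
Put $\varepsilon=\I(P_0+\Lambda^{(0)})$. This function vanishes on $[3,5]$. The second test in (\ref{oblock}), together with (\ref{coef}) and (\ref{decomp}), gives $\|\varepsilon\|_{[1,5]}\lesssim\delta$.

{\it Step 2: a boundary value problem.} On $[2,3]$ regard $Z=P_1-\varepsilon$ as a function of $\tau=3-t$, and let a prime denote $d/d\tau$. By (\ref{Ps}), $Z'=P_2-P_0-\Lambda^{(0)}$. Differentiating again gives
\begin{equation}\label{ode}
Z''+\theta Z=K+h,\qquad Z(0)=Z'(0)=0,\qquad\|h\|_{L^1}\lesssim\delta(\omega^2+\alpha),
\end{equation}
where $h=-\theta\varepsilon-(\Lambda^{(0)})'$ and we used (\ref{rho}).

On $[1,2]$ the functions $P_0$ and $P_2$ are constant. There $\varepsilon=\mathrm{const}+(2-t)P_0+O(\delta\alpha)$, so $|P_0|\lesssim\delta(1+\alpha)$ by (\ref{indep}). The last two tests in (\ref{oblock}) and (\ref{decomp}) give
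\[
\big\|P_2+\Lambda^{(2)}-r_1^{(2)}-r_3^{(2)}\big\|_{[1,2]}\lesssim\delta .
\]
Integrate from $t$ to $2$ and use (\ref{coef}), (\ref{rho}) and (\ref{indep}). We get $|P_2|\lesssim\delta(1+\alpha)$ on $[1,2]$. Consequently
\begin{equation}\label{bc}
|Z'(1)|\lesssim\delta(1+\alpha).
\end{equation}

{\it Step 3: the frequency.} Let $Y''+\theta Y=0$ with $Y(0)=0$ and $Y'(0)=1$. On $[0,1]$,
\[
|Y'|\lesssim1,\qquad|Y|\lesssim\omega^{-1},\qquad\Big|\int_0^\tau Y\Big|\lesssim\omega^{-2},\qquad
Z(\tau)=K\int_0^\tau Y+\int_0^\tau Y(\tau-u)h(u)\,du .
\]
Since $\alpha\le\sup|Z|+O(\delta)$, we get $\alpha\lesssim\omega^2+\delta\alpha$. Hence $\alpha\lesssim\omega^2$ for small $\delta$. Now $Z'(1)=KY(1)+O(\|h\|_{L^1})$, so (\ref{ode}) and (\ref{bc}) give
\begin{equation}\label{key}
|KY(1)|\lesssim\delta\omega^2 .
\end{equation}

If $|\theta|\le1$, then $Y(1)\ge\sin1$, and so $|K|\lesssim\delta$. By (\ref{twoprod}), $|\theta|\lesssim\delta^{1/2}$ and $|\mu|\lesssim\delta^{1/4}$. Take $m=0$.

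If $\theta\ge1$, then $K\gtrsim\omega^4$ and $Y(1)=\omega^{-1}\sin\omega$. So (\ref{key}) gives $|\sin\omega|\lesssim\delta/\omega$. Hence $|\omega-\pi l|\lesssim\delta/\omega$ for some integer $l\ge1$, and $|\theta-\pi^2l^2|\lesssim\delta$. By (\ref{twoprod}),
\[
\big||\mu|-\pi l\big|=\frac{|\mu^2-\pi^2l^2|}{|\mu|+\pi l}\lesssim\delta .
\]
Take $m=\pm l$, with the sign of $\mu$.
\end{proof}

\subsection{Proof of Theorem \ref{gap}}

{\it Step 1: a normal form.} By Proposition \ref{dprm}, $k\in\mathcal E$ if and only if a certain equation $p(k,z)=0$ has an integer solution. Introduce an unknown for each intermediate result in the evaluation of $p$. We obtain a system consisting of $m_0=1$, $m_1=k$, and equations of the forms $m_i+m_j=m_l$ and $m_im_j=m_lm_0$.

After adding unknowns for $m_i+m_j$ and $m_l+m_0$, polarization turns an equation of the second form into a homogeneous linear equation between squares. So there are integer matrices $U,V$, independent of $k$, such that $k\in\mathcal E$ if and only if the system
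\begin{equation}\label{normal}
m_0=1,\qquad m_1=k,\qquad U(m_0,\dots,m_d)^\top=0,\qquad V(m_0^2,\dots,m_d^2)^\top=0
\end{equation}
has an integer solution.

{\it Step 2: the game.} Take integer blocks $([\mu_i],[\theta_i],[K_i])$ for $0\le i\le d$. For $i=0,1$ take further cells $[a_i],[a_i^*],[b_i],[b_i^*]$ of type $0$, with product blocks on $([a_i],[a_i],[a_i^*])$ and $([b_i],[b_i],[b_i^*])$. Consider the following affine equations between the values:
\begin{equation}\label{affine}
U\mu=0,\quad V\theta=0,\quad\mu_0-a_0-3=0,\quad\mu_1-a_1-\lfloor\pi k\rfloor=0,\quad a_i^*+b_i^*-1=0\ \ (i=0,1).
\end{equation}
For each scalar equation $\ell=0$ in this list, let $\ell_0$ be its constant term. Let $[\ell]$ be the signal obtained by replacing each value by its cell and $\ell_0$ by $\ell_0\xi_0$. Add new cells $[s_1],[s_2],[s_3]$ of type $0$, a product block on them, and the final tests
\begin{equation}\label{final2}
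\one_1([\ell]+[s_3]),\qquad\one_1[s_1],\qquad\one_1[s_2].
\end{equation}
This defines $\mathcal G_k$, and (i) holds.

{\it Step 3: proof of (ii) and (iii).} For each $\ell$ take $(s_1,s_2)=\pm(1,-\ell_0)$ and $s_3=-\ell_0$. Give all other cells of type $0$ the value zero. Lemma \ref{realize} provides two feedbacks, one for each sign. For both, only the tests $\one_1[s_1]$ and $\one_1[s_2]$ can be nonzero, and they take opposite values for the two signs. The average of the two outcomes gives $e=0$. This proves (ii).

If $m$ solves (\ref{normal}), take $\mu_i=\pi m_i$, $\theta_i=\mu_i^2$ and $K_i=\theta_i^2$. Take $a_0=\pi-3$, $a_1=\pi k-\lfloor\pi k\rfloor$, $b_i=(1-a_i^2)^{1/2}$, $a_i^*=a_i^2$, $b_i^*=b_i^2$, and all $s_j=0$. By Lemma \ref{realize}, a feedback of $\xi$ makes all tests vanish. This proves (iii).

{\it Step 4: proof of (iv).} Let $\delta>0$ be small and put $\Delta_0=\delta^2/(4n)$. Suppose $\mathcal L(\Theta,v)<\Delta_0$. Choose outcomes of cost less than $\Delta_0$ at $0$ and at the $n$ coordinate vectors, and subtract the first from the others. By linearity we obtain outcomes of $(\Theta,0)$, each of cost at most $4\Delta_0$. So (\ref{setting}) holds. Since $k$ enters only $S$, none of the implied constants depends on $k$.

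The tests (\ref{final2}) and (\ref{cellest}) give $|\ell+s_3|+|s_1|+|s_2|\lesssim\delta$. Lemma \ref{product} then gives $|s_3|\lesssim\delta$. So every equation in (\ref{affine}) holds up to $O(\delta)$.

Let $m_i$ be the integers provided by Lemma \ref{integer}. The integer vectors $U(m_i)_i$ and $V(m_i^2)_i$ are $O(\delta^{1/4})$, so they vanish for small $\delta$. By Lemma \ref{product},
\[
a_i^2+b_i^2\le1+O\big(\delta(1+|a_i|+|b_i|)\big),
\]
and therefore $|a_i|\le1+O(\delta)$. It follows that $\pi|m_0-1|$ and $\pi|m_1-k|$ are at most $2+O(\delta^{1/4})$, which is less than $\pi$. Hence $m_0=1$ and $m_1=k$. Thus $m$ solves (\ref{normal}), and $k\in\mathcal E$.

One small $\delta$ works for all $k$. This proves (iv). \qed

\begin{mycor}
(i) No algorithm computes the closed-loop gap to within an additive error $1$ for games (\ref{state})--(\ref{cost}) on $[0,5]$ with integer coefficients constant on each unit interval. This remains so in a suitable fixed dimension, for games with a uniformly convex follower and with open-loop equilibria at all initial states.

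(ii) Let $\mathcal E$ in Theorem \ref{gap} be undecidable. There is no computable $\varphi:\N\to\N$ such that each closed-loop solvable $\mathcal G_k$ has a strategy with loss less than $\Delta_0$ and $\|\Theta\|_{L^2}\le\varphi(k)$.
\end{mycor}

\begin{proof}
(i) Take an undecidable r.e.\ set $\mathcal E$, and multiply $J_2$ by a fixed integer larger than $3/\Delta_0$. The gap is then $0$ for $k\in\mathcal E$ and larger than $3$ otherwise.

(ii) In Step 4, consider the steering control $g$ of the product block on $([\mu_i],[\mu_i],[\theta_i])$. On $[1,5]$ the coefficient $g^{(0)}$ is an entry of $\Theta$, and $\|g^{(0)}-\mu_i\|_{[1,3]}\lesssim\delta$ by (\ref{beta}). So (\ref{normal}) has a solution with $\max_i|m_i|\lesssim1+\|\Theta\|_{L^2}$. Given $\varphi$, a finite search would decide $\mathcal E$.
\end{proof}

\section{Examples}

\begin{Example}
Apply Theorem \ref{universal} to $f=a^2-k\tau^6$ with $k\in\Z$. The game has an open-loop equilibrium at every initial state, and it is closed-loop solvable exactly when $k\ge0$. In \cite[Example 5.1]{LS2021} the two solvabilities differ because the follower has no optimal closed-loop strategy. Here the follower always has one, and for $k<0$ the obstruction lies with the leader.
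\end{Example}

\begin{Example}
The set of $l\in\N$ for which there is a pair of twin primes larger than $l$ is r.e., and the construction in Theorem \ref{hard} is effective. So one can write down a single game on $[0,1]$, with constant integer coefficients, that is closed-loop solvable if and only if there are only finitely many twin primes.
\end{Example}

\begin{Example}
Positive definite weights on each player's own control do not restore decidability. In any of our games, give the follower an extra control $\tilde u_1$ with values in $\R^{m_2}$ that does not enter the state equation. Add $\E\int_0^T|\tilde u_1+u_2|^2dt$ to both costs. In the notation of \cite{LS2021} we now have $R^1_{11}=I$ and $R^2_{22}=I$. The follower chooses $\tilde u_1=-u_2$, so $\hat J_2$ and the outcomes in Definition \ref{def1} are unchanged.
\end{Example}

\section{Concluding remarks}

With one player and a finite value, closed-loop strategies are always nearly optimal. With a leader and a follower, in the generality of \cite{LS2021}, closed-loop solvability is $\Sigma^0_2$-hard for constant coefficients (Theorem \ref{hard}). For piecewise constant coefficients, the closed-loop gap cannot even be approximated (Theorem \ref{gap}). An effective characterization must therefore restrict the class of games.

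Our results do not cover games in which $\hat J_2$ is uniformly convex, games without noise, or leaders who use dynamic compensators. We also do not know whether Theorem \ref{gap} holds with constant coefficients, or in which dimension undecidability first appears.

\end{document}
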